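# Asymptotic equivalence with Gaussian noise in a stochastic volatility model

Claude

*Autonomous unpublished manuscript*

**Abstract**

We observe $X_t=\int_0^te^{f_s/2}\,dB_s$ at times $i/n$, $i=1,\dots,n$. The hidden log-variance $f$ is a continuous Itô semimartingale, independent of $B$, whose whole law is unknown. We prove that this experiment is asymptotically equivalent, in Le Cam's sense, to observing $f_{i/n}+\sqrt2\,\xi_i$ with standard Gaussian errors $\xi_i$, and also to observing $f$ in white noise. No Gaussian, Markov or parametric structure is needed. It suffices that the coefficients of $f$ be bounded in probability and that the volatility of volatility be tight in $L^2$. The equivalence holds jointly with every functional of the hidden process whose entropy is $o(\sqrt n)$.

It fails for functionals of entropy $c\sqrt n$, for every $c>0$, even when $f$ is a Brownian motion. It also fails when the volatility of volatility is merely bounded.

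*MSC:* 62B15; 62M05; 62G20

*Keywords:* Stochastic volatility models; High frequency data; Le Cam distance; Measurement errors; Information inequalities

## 1. Introduction and main result

Hoffmann (2002) proved that a parameter in the diffusion coefficient of a hidden volatility cannot be estimated faster than $n^{-1/4}$ from $n$ prices on a fixed interval. Gloter (2000) attained this rate. Gloter and Jacod (2001) found the same rate for a diffusion observed with additive Gaussian errors. The two problems have since been studied separately. For the first, see Vetter (2015) and Liu (2026) on the volatility of volatility, Chong et al. (2024) on rough volatility, and Zhang and Xiao (2026) on likelihood theory in a stationary fractional model. For the second, Reiß (2011) identified the limit experiment. We ask whether the two problems are in fact the same.

For a deterministic log-variance with Hölder exponent above $1/2$, equivalence with a Gaussian experiment follows from Grama and Nussbaum (2002); see also Carter (2007). A semimartingale has smoothness exactly $1/2$, where the classical equivalence theorems break down (Brown and Zhang, 1998; Ray and Schmidt-Hieber, 2018). The closest result at this smoothness is Theorem 2.2 of Reiß (2011), which compares discrete and continuous observations when both the signal and the noise are Gaussian.

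We show that the answer is positive for general semimartingale laws, and we exhibit where it turns negative. As in Hoffmann (2002), we work conditionally on the hidden path and then use the fact that this path is random. Conditionally, the discrepancy between the two experiments does not vanish. We transform the data so that one would need an amount of order $\sqrt n$ of additional information on the path to detect it.

### 1.1. Statistical setting

A *model* is a filtered probability space $(\Omega,\mathscr F,(\mathscr F_t),P)$ carrying an $(\mathscr F_t)$-Brownian motion $W$ and a process

$$f_t=f_0+\int_0^ta_s\,ds+\int_0^t\gamma_s\,dW_s,\qquad t\in[0,1],\tag{1}$$

with $a$ and $\gamma\ge0$ progressively measurable. Let $B$ be a Brownian motion and $(\xi_i)$ an i.i.d. standard Gaussian sequence, both independent of $\mathscr F$. Put $\varepsilon=(2/n)^{1/2}$. We compare three observations:

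$$X^n=\Big(\int_0^{i/n}e^{f_s/2}\,dB_s\Big)_{i\le n},\qquad \tilde Y^n=\big(f_{i/n}+\sqrt2\,\xi_i\big)_{i\le n},\qquad Y^n=\Big(Y_t=\int_0^tf_s\,ds+\varepsilon B_t\Big)_{t\le1}.$$

The unknown parameter is the model itself. It ranges over a class $\mathscr M$.

**Assumption A.** The variable $|f_0|+\|a\|_2+\sup_t\gamma_t$ is bounded in probability, uniformly over $\mathscr M$.

**Assumption B.** The laws of $\gamma$ under the models of $\mathscr M$ form a tight family in $L^2[0,1]$.

The quantities of interest, such as $\int_0^1\gamma_t^2dt$, are often random. We therefore call *target* any discrete $\mathscr F$-measurable variable $\Xi$, and write $\mathbf H(\Xi)$ for its Shannon entropy. Let $\mathrm{TV}(\cdot\,;\cdot)$ be the total variation distance between the laws of two random elements. For two observations $O,O'$ and $\ell\ge0$, set

$$\delta_\ell(O,O')=\inf_{\mathbf K}\ \sup_{\mathscr M}\ \sup_{\mathbf H(\Xi)\le\ell}\mathrm{TV}\big((\Xi,\mathbf KO);(\Xi,O')\big).$$

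Here $\mathbf K$ runs over Markov kernels, which depend neither on the model nor on the target. Let $\Delta_\ell(O,O')$ be the larger of $\delta_\ell(O,O')$ and $\delta_\ell(O',O)$. Both $\delta_\ell$ and $\Delta_\ell$ satisfy the triangle inequality, and $\Delta_0$ is the Le Cam distance.

#### 1.1.1. Main result

**Theorem 1.** *Under Assumptions A and B, for every sequence $\ell_n=o(\sqrt n)$,*

$$\Delta_{\ell_n}(X^n,Y^n)\to0\qquad\text{and}\qquad\Delta_{\ell_n}(X^n,\tilde Y^n)\to0.$$

**Theorem 2.** (i) *If $\mathscr M$ consists of the single model $f=W$, then $\liminf_n\delta_{c\sqrt n}(Y^n,X^n)>0$ for every $c>0$.*

(ii) *If $\mathscr M$ consists of all models with $f_0=0$, $a=0$ and $\gamma_t\in\{1,2\}$, then $\liminf_n\delta_0(Y^n,X^n)>0$.*

Thus $\sqrt n$ is the exact entropy threshold, and Assumption B cannot be dropped. Theorem 1 allows $\gamma$ to vanish, to jump, to be arbitrarily rough and to depend on the whole past.

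As in Hoffmann (2002), there is no leverage effect. Unlike there, the volatility may not reach zero. We have omitted the drift of $X$. A bounded $\mathscr F$-measurable drift changes the conditional law of each squared increment by $O_P(n^{-2})$ in $\chi^2$-divergence, so Theorem 1 then holds for the squared increments.

#### 1.1.2. Translation into mathematical finance

If the variance $V=e^f$ solves $dV_t=c(\theta,V_t)\,dW_t+\text{drift}$, then $\gamma_t=c(\theta,V_t)/V_t$. Assumption B holds as soon as the laws of $\gamma$ are tight in the Skorokhod space. For parameters in a compact set, Theorem 1 therefore covers the log-normal models and the Heston model under Feller's condition. It also covers multifactor and path-dependent models. Results on microstructure noise now yield results on stochastic volatility. Here are two examples.

**Corollary 1.** *Let $f_t=\int_0^t\gamma(s)\,dW_s$, where $\gamma^2$ is deterministic, bounded below by a fixed positive constant, and ranges over a Hölder ball of exponent larger than $(1+\sqrt5)/4$. Then $X^n$ is asymptotically equivalent to the observation of*

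$$dZ_t=\sqrt{2\gamma(t)}\,dt+(2/n)^{1/4}\,dB_t,\qquad t\in[0,1].$$

**Proof.** For this class, Reiß (2011, Theorem 6.2) proves that observing $(f_{i/n}+\sigma\xi_i)_{i\le n}$ is asymptotically equivalent to observing $\sqrt{2\gamma}$ in white noise of level $\sigma^{1/2}n^{-1/4}$. Take $\sigma=\sqrt2$. □

**Corollary 2.** *Under Assumptions A and B, there are kernels $\mathbf K_n$ with the following property. Let $F$ be real and $\mathscr F$-measurable, and let $0<r_n\le n^p$ for some $p$. If $r_n(T_n(\tilde Y^n)-F)$ converges $\mathscr F$-stably in a model of $\mathscr M$, then $r_n(T_n(\mathbf K_nX^n)-F)$ converges $\mathscr F$-stably to the same limit. The roles of $X^n$ and $\tilde Y^n$ can be exchanged.*

**Proof.** Apply Theorem 1 with $\ell_n=n^{1/4}$. For $A\in\mathscr F$, let $\Xi$ consist of $1_A$ and of $F$ clipped to $[-n,n]$ and rounded to precision $n^{-p-1}$. Its entropy is $O(\log n)$. □

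### 1.2. Sketch of proof of Theorem 1

*Step 1: an information inequality.* Suppose that $N$ conditionally independent observations are each perturbed by an amount $N^{-1/2}$. If the perturbations are known, they can be detected. Lemma 4 shows that only their conditional means given the data matter. When the perturbations are centred, these means are controlled by a relative entropy.

*Step 2: the scales below $\sqrt n$.* We merge neighbouring realized variances two at a time, and turn their ratio into a Gaussian variable by a quantile transform, as in Brown et al. (2004). Conditionally on the path, each scale costs a constant. By Step 1, blocks of $k$ increments cost only $(k/\sqrt n)^{1/5}$, and these costs are summable.

*Step 3: the critical scale.* There remain about $\sqrt n$ logarithms of realized variances, each with skewness of order $n^{-1/4}$. This is detectable. We remove it by a Cornish–Fisher correction, computed from smoothed residuals under a Wiener prior with estimated variance. Assumption B puts the true model within relative entropy $o(\sqrt n)$ of this prior model, so Step 1 applies again.

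## 2. The scales below $\sqrt n$

Until Section 3.3 we assume that, for a constant $R$,

$$|f_0|\le R,\qquad\|a\|_2\le R,\qquad0\le\gamma\le R.\tag{2}$$

Constants $C$ may depend on $R$. For deterministic $h$,

$$E\exp\Big(\int h\gamma\,dW\Big)\le e^{R^2\|h\|_2^2/2},\qquad\Big|\int ha\,dt\Big|\le R\|h\|_2.\tag{3}$$

The oscillation $\mathrm{osc}_I(f)$ on an interval $I$ is $O(|I|^{1/2})$ in every $L^r(P)$, $r<\infty$. We write $f_I$ for the average of $f$ on $I$, and $f_{\mathscr P}$ for the step function of averages on a partition $\mathscr P$.

For $k_j=n2^{-j}>1/2$, let $\mathscr P_j$ be the partition of $[0,1]$ with endpoints $\lfloor ik_j\rfloor/n$. These partitions are nested, and the finest is the sampling grid. Each $I\in\mathscr P_j$ contains between $k_j/2$ and $2k_j$ grid cells. Put $\alpha_I=n|I|/2$.

The observation $Y^n$ splits into two parts, independent given $\mathscr F$. The first consists of the averages $f_I+\alpha_I^{-1/2}\xi_I$, $I\in\mathscr P_j$, with $\xi_I$ standard Gaussian. The second consists of the *details*

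$$D=\Big(D(h)=\varepsilon^{-1}\int h\,dY:\ h\in L^2[0,1],\ h_{\mathscr P_j}=0\Big).$$

The *hybrid observation* $\mathscr H_j$ consists of $D$ and of

$$U_I=f_I+\log(\Gamma_I/\alpha_I),\qquad I\in\mathscr P_j,$$

where the $\Gamma_I$ are independent gamma variables with shape $\alpha_I$ and scale $1$, independent of $(\mathscr F,D)$.

**Proposition 1.** *Under (2), $\Delta_{\sqrt n}(X^n,\mathscr H_j)\le C(k_j/\sqrt n)^{1/5}$ and $\Delta_{\sqrt n}(Y^n,\tilde Y^n)\le Cn^{-1/10}$.*

### 2.1. Preliminaries: three information bounds

We write $\mathrm{KL}$ for relative entropy, $\mathbf I$ for mutual information, and $\mathbf h^2(P,Q)=\int(\sqrt P-\sqrt Q)^2$. We use repeatedly that

$$\mathbf I(\mathscr F;y\mid Z)\le E\,\mathrm{KL}\big(\mathrm{Law}(y\mid\mathscr F,Z)\,\big|\,Q_Z\big)\tag{4}$$

for any law $Q_Z$ depending on $Z$ only. A vector $b$ is *$\sigma^2$-sub-Gaussian* if $Ee^{\langle u,b\rangle}\le e^{\sigma^2|u|^2/2}$ for all $u$. The first lemma is standard; compare Russo and Zou (2016).

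**Lemma 1.** *Let $\mathbf P,\mathbf P^\circ$ be two laws for $(b,Z)$. If $b$ is $\sigma^2$-sub-Gaussian given $Z$ under $\mathbf P^\circ$, then under $\mathbf P$*

$$E\big|E[b\mid Z]\big|^2\le2\sigma^2\,\mathrm{KL}(\mathbf P\,|\,\mathbf P^\circ).$$

*In particular, $E|E[b\mid Z]|^2\le2\sigma^2\mathbf I(b;Z)$ if $b$ is $\sigma^2$-sub-Gaussian.*

**Proof.** By the variational formula for relative entropy, $\langle u,E[b\mid Z]\rangle-\sigma^2|u|^2/2$ is at most the relative entropy between the two conditional laws of $b$. Optimize in $u$ and integrate. For the last claim, let $\mathbf P^\circ$ be the product of the marginals. □

**Lemma 2.** *Let $x_1,\dots,x_N$ be real random variables with $E(|x_1|+\sum_{i\ge2}|x_i-x_{i-1}|)\le T$, and let $\eta>0$. There is a discrete function $\tilde x$ of $x$ with $\max_i|\tilde x_i-x_i|\le\eta$ and $\mathbf H(\tilde x)\le3(NT/\eta)^{1/2}$.*

**Proof.** Take $\tilde x_i=\eta\lfloor x_i/\eta+\tau\rfloor$ and $\tilde x_0=0$. Averaging over $\tau\in[0,1)$ shows that, for some $\tau$, the integers $J_i=(\tilde x_i-\tilde x_{i-1})/\eta$ satisfy $\sum E|J_i|\le T/\eta$. Comparison with a two-sided geometric law gives $\mathbf H(J_i)\le uE|J_i|+\log\coth(u/2)\le uE|J_i|+2/u$ for $u>0$. Sum and optimize in $u$. □

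**Lemma 3.** *Let $b=b'+b''$ be a random square-summable sequence, with $b'$ $\sigma^2$-sub-Gaussian. Let $\xi$ be an i.i.d. standard Gaussian sequence independent of $(Z,b',b'')$. Then*

$$\mathrm{TV}\big((Z,b+\xi);(Z,\xi)\big)^2\le\sigma^2\,\mathbf I(b';Z,b+\xi)+E|b''|^2.$$

**Proof.** It suffices to treat finitely many coordinates. Given $Z$, the log-density of $b+\xi$ with respect to the law of $\xi$ has gradient $E[b\mid Z,b+\xi]$. By the Gaussian logarithmic Sobolev inequality (Gross, 1975), the relative entropy is at most $\frac12E|E[b\mid Z,b+\xi]|^2$. Apply Lemma 1 and Pinsker's inequality. □

### 2.2. From the path to its law: a key inequality

The next lemma combines the splitting device of Nummelin (1978) with an idea from Hadar et al. (2019): a weak correlation cannot be detected through a short message.

Let $\mathscr G$ be a $\sigma$-field and $Z$ a $\mathscr G$-measurable variable. For $i\le N$, consider on a Euclidean space $\mathscr G$-measurable probability densities $P_i,Q_i$, a $\mathscr G$-measurable function $s_i$, and a $Z$-measurable nonzero sub-probability density $q_i$. Let $\chi_i\in\{0,1\}$ be $\mathscr G$-measurable, and assume

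$$\chi_iq_i\le Q_i,\qquad\chi_i|s_i|\le1,\qquad\int s_iq_i=0.$$

Put $\bar q_i=q_i/\int q_i$ and $P_i'=Q_i+\chi_is_iq_i$. Given $\mathscr G$, draw independent pairs $(e_i,y_i)$, with $e_i\in\{0,1\}$, having the densities

$$Q_i-\chi_iq_i\ \text{ on }\{e_i=0\},\qquad\chi_i(1+s_i)q_i\ \text{ on }\{e_i=1\}.\tag{5}$$

Set $\mathscr D=(Z,e,y)$.

**Lemma 4.** *If $y^P$ and $y^Q$ have conditional densities $\bigotimes P_i$ and $\bigotimes Q_i$ given $\mathscr G$, then*

$$\mathrm{TV}\big((Z,y^P);(Z,y^Q)\big)\le\Big(\sum_iE\,\mathbf h^2(P_i,P_i')\Big)^{1/2}+\Big(\sum_iE\,e_i\int E[s_i(x)\mid\mathscr D]^2\,\bar q_i(x)\,dx\Big)^{1/2}.$$

**Proof.** The vector $y$ has conditional density $\bigotimes P_i'$. Since $\mathbf h^2$ is subadditive on products, the first term bounds the cost of replacing $y^P$ by $y$.

If $s$ is replaced by $0$ in (5), then $(Z,y)$ has the law of $(Z,y^Q)$. This replacement does not change the joint law of $Z$, $e$ and $(y_i)_{e_i=0}$. Reveal these variables first, and then the remaining $y_i$ one at a time. Let $\mathscr D_i$ be what has been revealed before $y_i$. Given $\mathscr D_i$, the density of $y_i$ is $(1+E[s_i\mid\mathscr D_i])\bar q_i$, and it is $\bar q_i$ when $s=0$.

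By the chain rule and $\mathrm{KL}\le\chi^2$, the relative entropy between the two laws of $\mathscr D$ is at most $\sum_iE\,e_i\int E[s_i\mid\mathscr D_i]^2\bar q_i$. The inequalities of Jensen and Pinsker finish the proof. □

We shall also need a local comparison, proved in the Appendix. Let $\alpha',\alpha''\in\frac12\mathbb N$ have a ratio in $[1/4,4]$, and put $\alpha=\alpha'+\alpha''$, $p=\alpha'/\alpha$, $\bar p=1-p$. Let $\Gamma',\Gamma'',\Gamma$ be independent gamma variables with shapes $\alpha',\alpha'',\alpha$, and set

$$U'=x+\bar pd+\log(\Gamma'/\alpha'),\qquad U''=x-pd+\log(\Gamma''/\alpha'').$$

Let $Q_{x,d}$ be the density of $\big(x+\log(\Gamma/\alpha),\ d\sqrt{p\bar p\alpha}+\xi\big)$, with $\xi$ an independent standard Gaussian variable.

**Lemma 5.** *There is a bijection of $\mathbb R^2$, independent of $(x,d)$, such that the density $P_{x,d}$ of the image of $(U',U'')$ has the following properties, with absolute constants.*

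(i) *$\mathbf h^2(P_{x,d},Q_{x,d})\le Cd^2e^{C\alpha d^2}$.*

(ii) *For all $\kappa\ge C$ and $\tilde x\in\mathbb R$, there are functions $q\ge0$ and $\psi$ with*

$$\int q\ge\tfrac18,\qquad\int\psi q=0,\qquad\int\psi^2q\le C,\qquad|\psi|\le C\sqrt\kappa,$$

*such that, whenever $|x-\tilde x|+|d|\le10/(\kappa\sqrt\alpha)$,*

$$2q\le Q_{x,d}\qquad\text{and}\qquad\mathbf h^2(P_{x,d},Q_{x,d}+d\psi q)\le Cd^2/\kappa^2.$$

### 2.3. Proof of Proposition 1

(a) *The information budget.* Fix a level $j$ and write

$$k=k_j,\qquad\rho=k/\sqrt n,\qquad\kappa=\rho^{-1/5},\qquad\eta=1/(\kappa\sqrt k).$$

We may assume that $\rho$ is smaller than a suitable constant, since otherwise the claim is trivial. Apply Lemma 2 to $(f_I)_{I\in\mathscr P_j}$, with $T\le C(n/k)^{1/2}$. We obtain $\tilde f$ with $|\tilde f_I-f_I|\le\eta$ and $\mathbf H(\tilde f)\le C(n/k)(\kappa\rho)^{1/2}=C(n/k)\kappa^{-2}$. Also $\varepsilon^{-2}E\|f-f_{\mathscr P_j}\|_2^2\le Ck$. Using pure noise as the reference law of $D$ in (4), we find that $Z=(\Xi,\tilde f,D)$ satisfies

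$$\mathbf I(\mathscr F;Z)\le\sqrt n+C(n/k)\kappa^{-2}+Ck\le C(n/k)\kappa^{-2}.\tag{6}$$

Moreover, if $\alpha\le Ck$, a shift of size $O(\eta)$ changes the law of $\log(\Gamma/\alpha)$, or of $\alpha^{-1/2}\xi$, by at most

$$C\alpha\eta^2\le C\kappa^{-2}\tag{7}$$

in $\chi^2$-divergence.

(b) *The sampling grid.* Take the finest level, where $\kappa$ is of order $n^{1/10}$. The signs of the increments of $X$ are fair coins, independent of $\mathscr F$ and of the squared increments. The logarithm of $n$ times the squared increment over $I$ is distributed, given $\mathscr F$, as $\log(e^f)_I+\log(\Gamma_I/\alpha_I)$. By Hoeffding's lemma, $0\le\log(e^f)_I-f_I\le\mathrm{osc}_I(f)^2/8$. Replacing these logarithms by $U$ therefore costs at most $C(\sum_IE\,\mathrm{osc}_I(f)^4)^{1/2}\le Cn^{-1/2}$.

In an orthonormal basis, $D=b+\xi$. Each coordinate of $b$ has the form $\varepsilon^{-1}\int hf\,dt=-\varepsilon^{-1}\int\check h\,df$, where $\check h$ is the primitive of $h$. Whenever $h_{\mathscr P_j}=0$, we have $\|\check h\|_2\le\|h\|_2/n$. By (3), the martingale part of $b$ is $(C/n)$-sub-Gaussian, and its drift part has squared norm at most $C/n$. By (4), (6) and (7), $\mathbf I(\mathscr F;\Xi,U,D)\le Cn\kappa^{-2}$. Lemma 3 then allows us to replace $D$ by pure noise, jointly with $(\Xi,U)$, at cost $C/\kappa$. Hence $\Delta_{\sqrt n}(X^n,\mathscr H_j)\le C/\kappa$ at the finest level.

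The same argument reduces $Y^n$ to $(f_{I_i}+\sqrt2\xi_i)_i$, where $I_i$ is the $i$th grid cell. To reach $\tilde Y^n$, write its coordinates as $(f_{I_i}+\xi_i')+(b_i+\xi_i'')$, with independent standard Gaussian $\xi',\xi''$ and

$$b_i=f_{i/n}-f_{I_i}=\int_{I_i}(nt-i+1)\,df_t.$$

This $b$ obeys the same bounds as before. Lemma 3, applied with the variable $(\Xi,(f_{I_i}+\xi_i')_i)$, removes it at cost $C/\kappa$. The second claim of the proposition follows.

(c) *From $\mathscr H_j$ to $\mathscr H_{j-1}$.* For each $I\in\mathscr P_{j-1}$ with children $I',I''$, apply the bijection of Lemma 5 to $(U_{I'},U_{I''})$. Here $x=f_I$ and $d=d_I=f_{I'}-f_{I''}$. The density $Q_{x,d}$ is that of $U_I$ together with the one detail gained on $I$ at level $j-1$. It therefore suffices to compare $\bigotimes P_{x,d}$ with $\bigotimes Q_{x,d}$, jointly with $Z$. Since the map is a bijection, this bounds both deficiencies.

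We use Lemma 4 with $\mathscr G=\sigma(\mathscr F,D)$. Let $\tilde x,\tilde d$ be computed from $\tilde f$ as $x,d$ are from $f$. Take $q,\psi$ from Lemma 5(ii), and set

$$\chi_I=1_{\{|\tilde d|\le3\eta\}},\qquad s_I=d_I\psi.$$

If $\chi_I=1$, then $|d_I|\le5\eta$, both $(x,d)$ and $(\tilde x,\tilde d)$ satisfy the condition of Lemma 5(ii), and $|s_I|\le C\kappa^{-1/2}\le1$. If $\chi_I=0$, then $|d_I|\ge\eta$. At the finest level an interval may have only one child. We then leave $U_I$ unchanged, with $P_I=Q_I$ and $\chi_I=0$.

We have $d_I=-\int h_I\,df$, where $0\le h_I\le1$ is supported by $I$. By (3), $(n/k)^{1/2}d_I$ has uniformly Gaussian tails. As $\rho$ is small, Lemma 5 bounds the first sum in Lemma 4 by

$$C\sum_IE\big(\kappa^{-2}d_I^2+\eta^{-2}d_I^4e^{C\alpha_Id_I^2}\big)\le C(\kappa^{-2}+\kappa^2\rho^2)\le C\kappa^{-2}.$$

To bound $\mathbf I(\mathscr F;\mathscr D)$, compare (5) with the $Z$-measurable law whose densities are $Q_{\tilde x,\tilde d}-\chi_Iq$ and $\chi_Iq$. Since $2\chi_Iq\le Q_{\tilde x,\tilde d}$, the $\chi^2$-divergence is at most

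$$2\chi^2(Q_{x,d}\,|\,Q_{\tilde x,\tilde d})+\chi_Id_I^2\int\psi^2q\le C\kappa^{-2},$$

by (7). The bound (7) also handles intervals with one child. Thus $\mathbf I(\mathscr F;\mathscr D)\le C(n/k)\kappa^{-2}$, by (4) and (6).

The martingale part of $(d_I)_I$ is $(Ck/n)$-sub-Gaussian, and the drift part has squared norm at most $Ck/n$. By Lemma 1, the second sum in Lemma 4 is at most

$$C\sum_IE\,E[d_I\mid\mathscr D]^2\le C\frac kn\big(\mathbf I(\mathscr F;\mathscr D)+1\big)\le C\kappa^{-2}.$$

Hence $\Delta_{\sqrt n}(\mathscr H_j,\mathscr H_{j-1})\le C(k_j/\sqrt n)^{1/5}$. Summing this geometric series and using (b) proves the proposition. □

## 3. The critical scale

**Proposition 2.** *Assume (2) and Assumption B, and let $\ell_n=o(\sqrt n)$. Fix $\rho\in(0,1]$ and choose $j$ with $\rho\sqrt n/2<k_j\le\rho\sqrt n$. Then $\Delta_{\ell_n}(\mathscr H_j,Y^n)\to0$.*

Write $k=k_j$ and $x_I=\sqrt{\alpha_I}f_I$. Both observations consist of $D$ and a vector $y=(y_I)_{I\in\mathscr P_j}$. In $Y^n$ we have $y_I=x_I+\xi_I$. In $\mathscr H_j$ we put

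$$y_I=\sqrt{\alpha_I}\,U_I+\frac1{2\sqrt{\alpha_I}}=:x_I+\zeta_I.$$

Fix $L=2^l$. We call *groups* the intervals $g\in\mathscr P_{j-l}$. Each contains $L$ intervals of $\mathscr P_j$, and there are $m=n/(kL)$ of them. With $\lambda=(18k)^{-1/2}$, we have

$$m\lambda^2\le\frac1{\rho^2L},\qquad m\ge\frac{\sqrt n}L,\qquad\alpha_g\le L^2m.\tag{8}$$

Constants $C_L$ may depend on $R$, $\rho$ and $L$. All $o(\cdot)$ terms refer to $n\to\infty$ and are uniform in the model and the target. We write $\varphi$ for the standard Gaussian density in any dimension. The following expansion is proved in the Appendix.

**Lemma 6.** *Consider one group. Let $u:\mathbb R^L\to\mathbb R^L$ and its derivatives up to order three be bounded by $C_L$. For large $n$, the map $y\mapsto y+\lambda u(y)$ is a diffeomorphism, and the density $P$ of the image of $x+\zeta$ satisfies*

$$\sqrt{P(y)}=\sqrt{\varphi(\xi)}\,\big(1+\tfrac\lambda2\Lambda\big)+o(\lambda)\quad\text{in }L^2(dy),$$

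*uniformly in $x$ and $u$. Here $\xi=y-x$ and*

$$\Lambda=-\sum_I(\xi_I^3-3\xi_I)+\langle\xi,u(y)\rangle-\operatorname{div}u(y).\tag{9}$$

### 3.1. Preliminaries: the Wiener case

Fix a group $g$ and a constant $c\in[0,R+1]$. In this subsection we work in the Gaussian experiment with $f=cW$. Thus $y=x^\circ+\xi$, where $x^\circ=(c\sqrt{\alpha_I}\,W_I)_{I\subset g}$.

Let $\mathsf n$ be the unit vector proportional to $(\sqrt{\alpha_I})_{I\subset g}$, and $\pi$ the orthogonal projection onto $\mathsf n^\perp$. Let $D_g$ be the details supported by $g$. Let $\omega_g\in\mathbb R^2$ consist of the final value and the average of $W$ on $g$, both measured from its initial value on $g$. Define

$$\mu_c(D_g)=E[\pi x^\circ\mid D_g],\quad z^\circ=\pi x^\circ-\mu_c(D_g),\quad z^*=E[z^\circ\mid D_g,\omega_g],\quad w=\pi y-\mu_c(D_g).\tag{10}$$

Then $w=z^\circ+\pi\xi$. These vectors involve $W$ only through its increments on $g$, and their covariances are bounded by $C_L$. Since $z^\circ$ is independent of $D_g$, the coordinates of $z^*$ span a space of dimension at most two.

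The conditional expectations in (10) are linear combinations of $\omega_g$ and of details $D(h)$ with deterministic $h$. The same formulas therefore make sense in every model.

**Lemma 7.** *There is an absolute constant $C_0$, and for each $L$ a constant $K=K(L,R)$, with the following property. For all $g$ and $c$ there are smooth functions $u(w)\in\mathbb R^L$ and $\psi(z^*,z^\circ,w)\in\mathbb R$, which vanish when an argument has norm above $K$ and are bounded by $C_L$ with their derivatives up to order three, such that:*

(i) *$\int_{\mathsf n^\perp}\psi(z^*,z^\circ,w')\,dw'=0$ for all values of $z^*,z^\circ$;*

(ii) *$E[\psi(z^*,z^\circ,w')\mid D_g,\omega_g]=0$ for every fixed $w'$;*

(iii) *$E\big(\Lambda-\psi(z^*,z^\circ,w)/\varphi(w-z^\circ)\big)^2\le C_0$, where $\Lambda=\Lambda(\xi,w)$ is given by (9) for the field $y\mapsto u(\pi y-\mu_c(D_g))$.*

Without the correction $u$, the variance of $\Lambda$ is $6L$. The point of (iii) is that $C_0$ does not depend on $L$.

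**Proof.** Put

$$\xi'=\pi\xi=w-z^\circ,\qquad\hat\xi=E[\xi\mid w],\qquad\nu=\xi-\hat\xi,\qquad\nu'=\xi'-E[\xi'\mid w,z^*].$$

We have $\hat\xi=E[\xi'\mid w]=(1+\operatorname{Cov}z^\circ)^{-1}w$ and $E[\xi'\mid w,z^*]=(1+\operatorname{Cov}(z^\circ-z^*))^{-1}(w-z^*)$. So $\xi',\hat\xi,\nu'$ are linear in $(z^*,z^\circ,w)$, with bounded coefficients.

For jointly Gaussian centred variables $h$ and $G=(G_i)$, let

$$\partial_hF(G)=\sum_i\operatorname{Cov}(h,G_i)\,\partial_iF(G),\qquad\partial_h^\dagger F=hF-\partial_hF.$$

The operator $\partial_h^\dagger$ is the adjoint of $\partial_h$. These adjoints commute, and $\partial^\dagger_{h_1}\partial^\dagger_{h_2}h_3$ is the Wick product of $h_1,h_2,h_3$.

We first work without truncation, and take $u_I=\hat\xi_I^2-E\hat\xi_I^2$. Since $\partial^\dagger_{\nu_I}(\xi_I+\hat\xi_I)=\xi_I^2-1-u_I$, formula (9) becomes

$$\Lambda=-\sum_I\partial^\dagger_{\xi_I}\partial^\dagger_{\nu_I}(\xi_I+\hat\xi_I).$$

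Compare it with

$$\Lambda'=-\sum_I\partial^\dagger_{\xi'_I}\partial^\dagger_{\nu'_I}F_I,\qquad F_I=\xi_I'+\hat\xi_I.\tag{11}$$

Both lie in the third Wiener chaos. Their kernels have the form $\sum_IA_1\mathsf e_I\otimes A_2\mathsf e_I\otimes A_3\mathsf e_I$, where $(\mathsf e_I)$ is the canonical basis of $\mathbb R^L$ and the $A_i$ are linear maps into the Gaussian space, of norm at most $2$. In passing from $\Lambda$ to $\Lambda'$, each $A_i$ changes by a map of rank at most three: one dimension comes from $\mathsf n$ and two from $z^*$. For arbitrary linear maps,

$$\Big\|\sum_IA_1\mathsf e_I\otimes A_2\mathsf e_I\otimes A_3\mathsf e_I\Big\|\le\|A_1\|_{\mathrm{HS}}\|A_2\|\,\|A_3\|,$$

because $\|\sum_IA_1\mathsf e_I\otimes\mathsf e_I\otimes\mathsf e_I\|=\|A_1\|_{\mathrm{HS}}$. The same holds after permuting the factors. Changing one factor at a time shows that $E(\Lambda-\Lambda')^2$ is bounded by an absolute constant.

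Now let $\theta$ be smooth, equal to $1$ on $[0,1/2]$ and to $0$ on $[1,\infty)$. Multiply $u$ by $\theta(|w|/K)$, and multiply $F_I$ in (11) by $\theta(|(z^*,z^\circ,w)|/K)$. All coefficients and covariances are bounded in terms of $L$ and $R$. Hence, for $K$ large enough, $\Lambda$ and $\Lambda'$ change by at most $1$ in $L^2$, uniformly in $n,g,c$. With the truncated $\Lambda'$, set $\psi=\Lambda'\varphi(w-z^\circ)$. This gives (iii).

Since $\xi_I'$ is uncorrelated with $(z^*,z^\circ)$, the product $(\partial^\dagger_{\xi_I'}F)\varphi(w-z^\circ)$ is a directional derivative in $w$ of $-F\varphi(w-z^\circ)$. This gives (i).

Since $\partial_{\nu_I'}$ annihilates functions of $(w,z^*)$, exchanging the two operators in (11) gives $E[\Lambda'\mid w,z^*]=0$. This means that $E[\psi(z^*,z^\circ,w')\mid z^*]=0$ for almost every $w'$, hence for every $w'$ by continuity. As $z^\circ-z^*$ is independent of $(D_g,\omega_g)$, we obtain (ii). □

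### 3.2. Proof of Proposition 2

(a) *Estimation of $\gamma$.* Averaging over partitions whose mesh tends to zero converges to the identity, uniformly on compact subsets of $L^2$. By Assumption B and (2),

$$\sup_{\mathscr M}E\|\gamma-\gamma_{\mathscr P}\|_2^2\to0\quad\text{as the mesh of }\mathscr P\text{ tends to }0.\tag{12}$$

Fix an integer $J$. For $I\in\mathscr P_j$, let $h_I$ be the normalized Haar function of $I$ and $\check h_I$ its primitive. We claim that, for $A\in\mathscr P_J$,

$$E\Big|\sum_{I\subset A}\frac{12}{\alpha_I}\big(D(h_I)^2-1\big)-\int_A\gamma_t^2\,dt\Big|=o(1).\tag{13}$$

The drift contributes to $(D(h_I))_I$ a vector of bounded norm, whose effect on the sum is $O((n/k)^{1/2}/k)=o(1)$. Without the drift, the variables $D(h_I)^2-1-\varepsilon^{-2}\int\check h_I^2\gamma^2$ are martingale differences with bounded variances, which gives an error of the same order. Finally, the weight $12\check h_I^2/|I|$ is at most $3$ and has mean $1$ on $I$. Replacing it by $1$ costs at most $C\|\gamma-\gamma_{\mathscr P_j}\|_2$. This proves (13).

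Let $\tau$ be an independent uniform variable on $[0,1)$. On $A\in\mathscr P_J$, put

$$\gamma^\circ=2^{-J}\big\lfloor2^J\{(\gamma^2)_A\}^{1/2}+\tau\big\rfloor.$$

Define $\hat\gamma$ in the same way, with $(\gamma^2)_A$ replaced by its estimate from (13), clipped to $[0,R^2]$. Averaging over $\tau$ gives $P(\hat\gamma\ne\gamma^\circ)=o(1)$. The number of possible values of $\gamma^\circ$ depends only on $J$ and $R$, and

$$\|\gamma-\gamma^\circ\|_2\le2\|\gamma-\gamma_{\mathscr P_J}\|_2+2^{-J}.\tag{14}$$

(b) *The kernel.* On each group apply the map

$$y_g\mapsto y_g+\lambda u\big(\pi y_g-\mu_c(D_g)\big),$$

where $c$ is the value of $\hat\gamma$ on $g$ and $u$ comes from Lemma 7. For each $\tau$, this is a bijection of the data $(y,D)$. One total variation bound, averaged over $\tau$, therefore controls both deficiencies. At cost $o(1)$ we replace $\hat\gamma$ by $\gamma^\circ$. From now on $\tau$ is fixed, so that $\gamma^\circ$ is $\mathscr F$-measurable. The bounds below are uniform in $\tau$.

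Define $z_g^\circ,z_g^*,w_g$ by the formulas (10), using the actual $W,D,y$ and the value $c$ of $\gamma^\circ$ on $g$. Put also

$$z_g=\pi x_g-\mu_c(D_g),\qquad\bar y_g=\langle\mathsf n,y_g\rangle,\qquad\chi_g=1_{\{|z_g^\circ|\le K,\ |z_g-z_g^\circ|\le1\}}.$$

In $Y^n$, given $(\mathscr F,D)$, the variables $\bar y_g$ and $w_g$ are independent. The first is $N(\sqrt{\alpha_g}f_g,1)$ and the second has density $\varphi(w-z_g)$. Let $P_g'$ be the law of $y_g$ obtained by changing this last density to

$$\varphi(w-z_g)+\lambda\chi_g\psi(z_g^*,z_g^\circ,w).$$

By Lemma 7(i), this is a probability density for large $n$. Let $P_g$ be the conditional law of the transformed hybrid data on $g$. Lemma 6 and (8) give

$$\sum_gE\,\mathbf h^2(P_g,P_g')\le\lambda^2\sum_gE\,\mathsf F_g+o(1),\tag{15}$$

where, with $w=z_g+\pi\xi$,

$$\mathsf F_g=\int\Big(\Lambda(\xi,w)-\chi_g\frac{\psi(z_g^*,z_g^\circ,w)}{\varphi(\pi\xi)}\Big)^2\varphi(\xi)\,d\xi.$$

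Let $\mathsf F_g^\circ$ be the same expression with $z_g$ replaced by $z_g^\circ$. The bounds on $u$, on $\psi$ and on their supports imply

$$\mathsf F_g^\circ\le C_L,\qquad\mathsf F_g\le\mathsf F_g^\circ+C_L|z_g-z_g^\circ|.\tag{16}$$

To pass from $\bigotimes P_g'$ to $Y^n$, we apply Lemma 4 to the variables $w_g$, identifying each $\mathsf n^\perp$ with $\mathbb R^{L-1}$. We take

$$\mathscr G=\sigma(\mathscr F,D,\bar y),\quad Z=(\Xi,\gamma^\circ,D,\omega,\bar y),\quad q=q_01_{\{|w|\le K\}},\quad s_g=\lambda\psi(z_g^*,z_g^\circ,\cdot)/q_0,$$

where $2q_0$ is the value of $\varphi$ at radius $2K+1$. The first term in Lemma 4 vanishes here. Note that $(Z,w)$ determines $(\Xi,D,y)$. It remains to bound (15) and the second term in Lemma 4, with $\mathscr D=(Z,e,w)$.

(c) *Comparison with the Wiener case.* Let $f^\circ_t=\int_0^t\gamma^\circ dW$, which is defined pathwise because $\gamma^\circ$ is a step function. Put $r=f-f^\circ$ and $\bar r_g=\bar y_g-\sqrt{\alpha_g}f_g^\circ$. Given $\mathscr F$, the $\bar r_g$ are independent $N(\sqrt{\alpha_g}\,r_g,1)$ variables.

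Let $\mathbf P$ be the law of $(W,\mathscr D)$. Define a second law $\mathbf P^\circ$ as follows.

1. The three variables $(\Xi,\gamma^\circ)$, $W$ and $\bar r$ keep their marginal laws but are independent, and $\bar y_g=\sqrt{\alpha_g}f_g^\circ+\bar r_g$.
2. The details $D$ are generated from the signal $f^\circ$.
3. The pairs $(e_g,w_g)$ are drawn independently, with densities $\varphi(w-z_g^\circ)-\chi_g^\circ q$ on $\{e_g=0\}$ and $\chi_g^\circ q$ on $\{e_g=1\}$, where $\chi_g^\circ=1_{\{|z_g^\circ|\le K\}}$.

We claim that $\Upsilon=m^{-1}\big(\mathrm{KL}(\mathbf P\,|\,\mathbf P^\circ)+\sum_gE|z_g-z_g^\circ|^2\big)$ satisfies

$$\lim_{J\to\infty}\ \limsup_{n\to\infty}\ \sup_{\mathscr M,\Xi,\tau}\Upsilon=0.\tag{17}$$

Compare the two conditional laws of $(e_g,w_g)$. If $|z_g-z_g^\circ|\le1$, then $\chi_g=\chi_g^\circ$, and the $\chi^2$-divergence is at most $2(e^{|z_g-z_g^\circ|^2}-1)+C_L\lambda^2$. Otherwise $\chi_g=0$, and the relative entropy is at most $\frac12|z_g-z_g^\circ|^2+\log2$. The chain rule and the convexity of relative entropy now give

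$$\mathrm{KL}(\mathbf P\,|\,\mathbf P^\circ)\le\mathbf H(\Xi,\gamma^\circ)+\mathbf I(\mathscr F;\bar r)+\frac{E\|r-r_{\mathscr P_j}\|_2^2}{2\varepsilon^2}+4\sum_gE|z_g-z_g^\circ|^2+C_Lm\lambda^2.$$

The first and last terms are $o(m)$, by (8). Let $\mathsf V=E\sum_g\mathrm{osc}_g(r)^2$. Since $z_g-z_g^\circ=\pi(\sqrt{\alpha_I}\,r_I)_{I\subset g}$,

$$\varepsilon^{-2}E\|r-r_{\mathscr P_j}\|_2^2+\sum_gE|z_g-z_g^\circ|^2=\varepsilon^{-2}E\|r-r_{\mathscr P_{j-l}}\|_2^2\le L^2m\mathsf V.$$

Next, apply Lemma 2 to $(r_g)_g$, with $T=R+2(m\mathsf V)^{1/2}$ and $\eta=\beta/(L\sqrt m)$. Together with (4) and (8), it gives, for every $\beta>0$,

$$m^{-1}\mathbf I(\mathscr F;\bar r)\le3\big(L(Rm^{-1/2}+2\mathsf V^{1/2})/\beta\big)^{1/2}+\beta^2/2.$$

It thus suffices to show that $\mathsf V$ is small.

Fix a possible value $\gamma'$ of $\gamma^\circ$. Let $S_g$ be the maximal absolute increment of $\int(\gamma-\gamma')\,dW$ on $g$, measured from the left endpoint. By Doob's inequality, $S_g^2-4\int_g(\gamma-\gamma')^2$ has nonpositive conditional mean given the past at that endpoint. Its $L^2$ norm is $O(1/m)$. The sum of these variables is therefore bounded above by a martingale of $L^2$ norm $O(m^{-1/2})$. Summing these errors over the finitely many $\gamma'$, and adding the drift, we obtain

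$$\mathsf V\le32\,E\|\gamma-\gamma^\circ\|_2^2+o(1).$$

Now (17) follows from (12) and (14).

(d) *Conclusion.* Under $\mathbf P^\circ$ and given $(\Xi,\gamma^\circ)$, the increments of $W$ on $g$ together with $(D_g,e_g,w_g)$ form independent blocks. In each block, the pair $(W,D_g)$ is as in Section 3.1.

In particular the $\mathsf F_g^\circ$ are conditionally independent and bounded by $C_L$. By Lemma 7(iii), their conditional means are at most $C_0$. Their centred sum is $(C_Lm)$-sub-Gaussian by Hoeffding's lemma. Lemma 1 and (16) give, under $\mathbf P$,

$$\sum_gE\,\mathsf F_g\le m\big(C_0+C_L\Upsilon^{1/2}\big).\tag{18}$$

The vector $\bar y$ is a function of $(\gamma^\circ,\omega,\bar r)$. Hence, under $\mathbf P^\circ$, the $z_g^\circ$ remain independent given $\mathscr D$. If $e_g=1$, the conditional law of $z_g^\circ$ is its law given $(D_g,\omega_g)$, conditioned further on $|z_g^\circ|\le K$. Since $\psi$ vanishes off that event, Lemma 7(ii) shows that the variables $e_g\psi(z_g^*,z_g^\circ,w')$ are centred given $\mathscr D$, for every $w'$. They form a conditionally $C_L$-sub-Gaussian vector. Apply Lemma 1 and integrate in $w'$. Under $\mathbf P$, we get

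$$\sum_gE\,e_g\int E[s_g(w')\mid\mathscr D]^2\,\bar q(w')\,dw'\le C_L\lambda^2\,\mathrm{KL}(\mathbf P\,|\,\mathbf P^\circ)\le C_L\Upsilon.\tag{19}$$

By (8), (15), (18), (19) and Lemma 4,

$$\Delta_{\ell_n}(\mathscr H_j,Y^n)\le\Big(\frac{C_0}{\rho^2L}\Big)^{1/2}+C_L\sup\big(\Upsilon^{1/4}+\Upsilon^{1/2}\big)+o(1).$$

The constant $C_L$ does not depend on $J$. Let $n\to\infty$, then $J\to\infty$, and finally $L\to\infty$. □

### 3.3. Proof of Theorem 1

Under (2), Propositions 1 and 2 give $\limsup_n\Delta_{\ell_n}(X^n,Y^n)\le C\rho^{1/5}$ for every $\rho\in(0,1]$. So the limit is zero, and Proposition 1 gives the same conclusion for $\tilde Y^n$.

In general, clip $f_0$ to $[-R,R]$, replace $\gamma$ by $\gamma\wedge R$, and set $a_t=0$ once $\int_0^ta_s^2ds$ reaches $R^2$. Keep the target unchanged. The new class satisfies (2) and Assumption B. By Assumption A, the path $f$ is altered with a probability that tends to zero as $R\to\infty$, uniformly over $\mathscr M$. The theorem follows. □

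## 4. Proof of Theorem 2

We construct about $\sqrt n$ binary decisions, each of which is easier by an amount of order $n^{-1/4}$ when prices are observed. Comparing Bayes risks in such asymmetric problems is the method of Brown and Zhang (1998) and Ray and Schmidt-Hieber (2018).

(a) *The Gaussian experiment.* Fix a smooth $h$, supported in $(0,1)$, with $\int h=0$, $\int h^2=1$ and $\int h^3>0$. Put $h_i(t)=h(t/\varepsilon-2i)$ and

$$S_i=\varepsilon^{-3/2}\int h_if\,dt,\qquad T_i=\varepsilon^{-3/2}\int h_i\,dY=S_i+N_i,\qquad V_i=S_i-\varepsilon^{1/2}\int h_i''f\,dt.$$

The $N_i$ are standard Gaussian. We may assume $c\le1/8$. Let $m=\lfloor c\sqrt n\rfloor$, so that $h_0,\dots,h_{m-1}$ are supported in $(0,1/2)$.

Take $f=W$. The triples $(S_i,T_i,V_i)$ are i.i.d. Gaussian, with a law that does not depend on $n$. The pair $(S_i,V_i)$ is nondegenerate, because $h''$ is not a multiple of $h$. The variable

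$$V_i-T_i=\varepsilon^{1/2}\int h_i'\,dW-\varepsilon^{-1/2}\int h_i\,dB$$

has covariance $\varepsilon^{1/2}h_i(t)$ with $W_t$, and hence covariance zero with every $Y_t$. Thus $(V_i-T_i)_{i<m}$ is independent of $Y^n$.

Let $\Xi=(1_{\{V_i>1\}})_{i<m}$, so that $\mathbf H(\Xi)\le c\sqrt n$. Given $Y^n$, its bits are independent, and the best guess of the $i$th is $1_{\{T_i>1\}}$. Let $p\in(0,1)$ be the probability that this guess is right. For any rule based on $Y^n$, the number of correct bits is stochastically at most binomial with parameters $m$ and $p$. Say that a rule *succeeds* if at least $mp$ bits are correct. No rule based on $Y^n$ succeeds with probability above $1/2+o(1)$.

(b) *The hybrid experiment.* Choose $j$ with $k_j$ of order $n^{1/3}$. By Proposition 1, $X^n$ can simulate $\mathscr H_j$ jointly with $\Xi$, with error $o(1)$.

In $T_i$, replace each Gaussian average $|I|^{-1}\int_IdY$ by $U_I-E\log(\Gamma_I/\alpha_I)$. This gives a statistic $T_i'=S_i+N_i'$ of $\mathscr H_j$. The noise $N_i'$ is obtained from $N_i$ by replacing its component $\sum_Ic_I\xi_I$ with $\sum_Ic_I\zeta_I'$, where

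$$c_I=(\varepsilon|I|)^{-1/2}\int_Ih_i,\qquad\zeta_I'=\sqrt{\alpha_I}\,(\log\Gamma_I-E\log\Gamma_I).$$

We have $\sum c_I^2\le1$ and $\max|c_I|=O(n^{-1/12})$. The cumulants of $\log\Gamma_I$ are polygamma functions. Therefore $\zeta_I'$ has variance $1+O(1/\alpha_I)$, third cumulant $-\alpha_I^{-1/2}(1+o(1))$, and $r$th cumulant $O(\alpha_I^{1-r/2})$. In particular,

$$\sum_Ic_I^3\,E\zeta_I'^3=-\varepsilon^{1/2}\Big(\int h^3+o(1)\Big),$$

and the sum of the absolute values of these terms is $O(\varepsilon^{1/2})$.

The function $G(x)=P(1_{\{S_i+x>1\}}=1_{\{V_i>1\}})$ has bounded derivatives of all orders. Replace the $\xi_I$ by the $\zeta_I'$ one at a time, expanding $G$ to order five. The terms of order two, four and five, and the remainders, sum to $O(n^{-1/3})$. The intermediate sums converge in law to $N(0,1)$, uniformly. Hence, uniformly in $i$,

$$EG(N_i')=p-\frac{\varepsilon^{1/2}}6\Big(EG'''(N_i)\int h^3+o(1)\Big).$$

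Let $p_T$ be the density of $T_i$, $\sigma^2$ the variance of $V_i-T_i$, and $\Phi$ the standard Gaussian distribution function. The derivative of $x\mapsto EG(N_i+x)$ is $p_T(1-x)(2\Phi(-x/\sigma)-1)$. It follows that

$$EG'''(N_i)=4p_T'(1)\varphi(0)/\sigma<0.$$

The guess $1_{\{T_i'>1\}}$ is therefore right with probability $p+(c_1+o(1))n^{-1/4}$, where $c_1>0$. These events are independent, since for large $n$ no interval $I$ meets the supports of two different $h_i$. By the central limit theorem, this rule succeeds with a probability whose limit exceeds $1/2$. Comparison with (a) proves (i).

(c) *From a target to a parameter.* By the Varshamov–Gilbert bound (Tsybakov, 2009, Lemma 2.9), there is a code $\{0,1\}^m\to\{1,2\}^{8m}$ whose words differ pairwise in at least $m$ letters. For $\theta\in\{0,1\}^m$, define a model as follows. On $[0,1/2]$, take $f=W$ and define $\Xi$ as above. Split $(1/2,1]$ into $8m$ equal intervals, and let $\gamma$ spell on them the codeword of $\Xi\oplus\theta$, the sum modulo $2$. These models belong to the class in (ii).

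Each of the $8m$ intervals contains the supports of a number of functions $h_i$ that tends to infinity as $c\to0$. Given $\Xi$, the corresponding $T_i'$ are independent and centred. They have variance $\gamma^2\operatorname{Var}(S_0)+1+o(1)$ and bounded fourth moments. For small enough $c$, their empirical second moments read the letters independently, each with error probability at most $1/32$. With probability tending to one, fewer than $m/2$ letters are misread, and $\Xi\oplus\theta$ is recovered exactly. Adding the guess of $\Xi$ from (b) gives a guess of $\theta$. By Proposition 1, we obtain a rule based on $X^n$ whose success probability has a limit above $1/2$, uniformly in $\theta$.

Now let $\theta$ be uniform and consider $Y^n$. The word $\Xi\oplus\theta$ is independent of $(W,B)$. Reveal this word, together with $(Y_t)_{t\le1/2}$, $W_{1/2}$ and the increments of $(W,B)$ after time $1/2$. These variables determine $Y^n$, and they are jointly independent of $(V_i-T_i)_{i<m}$. Given them, guessing $\theta$ is the same as guessing $\Xi$. As in (a), every rule succeeds with probability at most $1/2+o(1)$. This proves (ii). □

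## Appendix A

### A.1. Proof of Lemma 5

Put $U=\log(pe^{U'}+\bar pe^{U''})$ and $\beta=pe^{U'-U}$. Let $G$ be the image of $\beta$ under the increasing map that sends the $\mathrm{Beta}(\alpha',\alpha'')$ law to $N(0,1)$. The bijection is $(U',U'')\mapsto(U,G)$.

By translation we may take $x=0$. Write $S'=\alpha'e^{U'}$, $S''=\alpha''e^{U''}$ and $S=S'+S''=\alpha e^U$, so that $\beta=S'/S$. When $d=0$, the variables $S$ and $\beta$ are independent, and $P_{0,0}=Q_{0,0}$. The notation $O_r(\cdot)$ denotes a bound in $L^r(Q_{0,0})$.

We first show that, for every finite $r\ge1$,

$$\Theta:=S(\beta-p)-\sqrt{p\bar p\alpha}\,G=O_r(1).\tag{A.1}$$

Write $2\Gamma'=|\mathsf B_1|^2$, where $\mathsf B$ is a Brownian motion in dimension $2\alpha'$. By Itô's formula, $\Gamma'-\alpha'=\int_0^1|\mathsf B_t|\,d\mathsf b_t$ for a real Brownian motion $\mathsf b$. Since $|\mathsf B_t|-\sqrt{2\alpha't}$ is bounded in $L^r$, the variable $\Gamma'-\alpha'$ is within $O(1)$ in $L^r$ of an $N(0,\alpha')$ variable. The same holds for $\Gamma''$. So $S(\beta-p)=\bar pS'-pS''$ can be coupled within $O_r(1)$ of an $N(0,p\bar p\alpha)$ variable.

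By independence, $\|\beta-p\|_r=\|S(\beta-p)\|_r/\|S\|_r=O(\alpha^{-1/2})$. Hence $(S-\alpha)(\beta-p)=O_r(1)$, and $\alpha(\beta-p)$ also admits such a coupling. The monotone coupling minimizes the $L^r$ distance, and (A.1) follows.

Claim (i) is trivial for $|d|>1/100$, so assume $|d|\le1/100$. With $\mu=d\sqrt{p\bar p\alpha}$, the log-densities of $P_{0,d}$ and $Q_{0,d}$ with respect to $Q_{0,0}$ are

$$A=-S'(e^{-\bar pd}-1)-S''(e^{pd}-1),\qquad A'=\mu G-\mu^2/2.$$

Since $\bar p^2\alpha'+p^2\alpha''=p\bar p\alpha$, Taylor's formula gives

$$A-A'=d\Theta+O_r(d^2\sqrt\alpha+|d|^3\alpha).\tag{A.2}$$

The gamma and Gaussian Laplace transforms show that $\|e^{\pm A}\|_r$ and $\|e^{\pm A'}\|_r$ are at most $e^{C\alpha d^2}$ for $r\le32$. Now (i) follows from

$$\mathbf h^2(P_{0,d},Q_{0,d})\le\|A-A'\|_4^2\,\big(\|e^A\|_2+\|e^{A'}\|_2\big).$$

For (ii), put $\tilde S=\alpha e^{U-\tilde x}$, and let $\tilde\Theta$ be $\Theta$ with $S$ replaced by $\tilde S$. Define

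$$T=\big\{|G|+|\tilde S-\alpha|/\sqrt\alpha+|\tilde\Theta|\le\sqrt\kappa\big\},\qquad q=\tfrac14Q_{\tilde x,0}1_T,\qquad\psi=4(\tilde\Theta-m_T)1_T,$$

where $m_T$ is the mean of $\tilde\Theta$ given $T$ under $Q_{\tilde x,0}$. These functions do not involve $x$ or $d$. Under $Q_{\tilde x,0}$, the variable $\tilde\Theta$ is centred with bounded moments, and $T^c$ has probability $O(\kappa^{-r})$ for every $r$. Thus $m_T=O(1/\kappa)$, and the four stated properties of $q$ and $\psi$ hold.

Assume now that $|\tilde x|+|d|\le10/(\kappa\sqrt\alpha)$. On $T$,

$$\log(Q_{0,d}/Q_{\tilde x,0})=A'-(\tilde S-\alpha)(e^{\tilde x}-1)-\alpha(e^{\tilde x}-1-\tilde x)=O(\kappa^{-1/2}).$$

So $2q\le Q_{0,d}$ for large $\kappa$.

Both $A$ and $A'$ are $O_r(1/\kappa)$. By (A.2) and Hölder's inequality,

$$e^A-e^{A'}=d\Theta+O_4(|d|/\kappa).$$

Also $\tilde\Theta=\Theta+O_r(1/\kappa)$, $1_{T^c}=O_r(1/\kappa)$, and

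$$Q_{\tilde x,0}/Q_{0,0}=\exp\big(-\alpha\tilde x-S(e^{-\tilde x}-1)\big)=1+O_{16}(1/\kappa).$$

Therefore $\psi q/Q_{0,0}=\Theta+O_4(1/\kappa)$. Using $\mathbf h^2(P,P')\le\int(P-P')^2/P$, we conclude that

$$\mathbf h^2(P_{0,d},Q_{0,d}+d\psi q)\le\big\|e^A-e^{A'}-d\psi q/Q_{0,0}\big\|_4^2\,\|e^{-A}\|_2\le Cd^2/\kappa^2.\qquad\square$$

### A.2. Proof of Lemma 6

By Stirling's formula, $\sqrt\alpha\log(\Gamma/\alpha)$ has density

$$(2\pi)^{-1/2}\big(1+O(1/\alpha)\big)\exp\big(\alpha+\sqrt\alpha\,z-\alpha e^{z/\sqrt\alpha}\big).$$

Shift it by $1/(2\sqrt\alpha)$ and expand. On $|z|\le\log\alpha$, the result is

$$\varphi(z)\Big(1-\frac{z^3-3z}{6\sqrt\alpha}+O\Big(\frac{\log^6\alpha}\alpha\Big)\Big).$$

By Chernoff's bound, the mass outside this range is $o(1/\alpha)$. Since $\alpha_I=k/2+O(1)$, we have $1/(6\sqrt{\alpha_I})=\lambda+o(\lambda)$. The square root of the density of $x+\zeta$ is therefore $F+o(\lambda)$ in $L^2$, where

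$$F=\sqrt{\varphi(\xi)}\,\Big(1-\frac\lambda2\sum_I(\xi_I^3-3\xi_I)\Big).$$

For large $n$ the map $\lambda u$ is a contraction, so $\Psi=\mathrm{id}+\lambda u$ is a diffeomorphism. It acts on square roots of densities by $F\mapsto(F\circ\Psi^{-1})|\det\nabla\Psi^{-1}|^{1/2}$. This is an isometry of $L^2$, so the $o(\lambda)$ error is preserved. As $F$ is a polynomial times a Gaussian function of $y-x$, Taylor's formula shows that its image is

$$F-\lambda\langle u,\nabla F\rangle-\tfrac\lambda2F\operatorname{div}u+O(\lambda^2)$$

in $L^2$, uniformly in $x$ and $u$. Since $\nabla\sqrt{\varphi(\xi)}=-\frac12\xi\sqrt{\varphi(\xi)}$, this is the stated expansion. □
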